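\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Var}{\mathbb V}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\cK}{\mathcal K}
\newcommand{\cV}{\mathcal V}
\newcommand{\cS}{\mathcal S}
\newcommand{\cG}{\mathcal G}
\newcommand{\tO}{\widetilde O}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sech}{sech}

\begin{document}

\title{Nuclear Norm-Regularized Bayesian Matrix Completion\\ at the Cost of Polylogarithmically Many SVDs}
\author{Claude}
\date{Autonomous unpublished manuscript}
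\maketitle

\begin{abstract}
A nuclear-norm prior with unknown noise precision gives a matrix-completion posterior that lacks both smoothness and log-concavity. For an $n_1\times n_2$ matrix with $N$ standardized observations and prior scale $\lambda$, Tolbert showed how to sample it to accuracy $\eta$ with $\tO(N^2n_1n_2\max\{n_1/\lambda^2,1\}/\eta^2)$ singular value decompositions (SVDs). We reduce the total cost to that of $\mathrm{polylog}(n_2/\eta)$ SVDs whenever $\lambda$ exceeds an explicit multiple of $n_2^{-1/2}$. For arbitrary $\lambda$, the cost is that of $\tO(N\max\{1/(\lambda^2n_2),1\})$ SVDs, and the factor $N$ disappears for data drawn from the model. The guarantees hold in total variation and in Wasserstein distance, for every sampling mask, and need no warm start. The sampler moves by rank-one Gibbs updates. Their convergence is governed by the average reciprocal singular value of the matrix, which we control by a large-deviation bound. The result improves on known bounds even when the precision is given.
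\end{abstract}

\section{Introduction}

Posterior draws attach uncertainty to a completed matrix, but the proven cost of one draw has been far above that of a penalized point estimate. Tolbert~\cite{Tolbert} gave the first non-asymptotic guarantee for a prior combining the nuclear and Frobenius norms when the noise precision is unknown. That sampler estimates the posterior of the precision by thermodynamic integration and draws the matrix by random-walk Metropolis, with one SVD per step. For an $n\times n$ matrix with a constant fraction of its entries observed and a prior of constant scale, its bound is $\tO(n^7/\eta^2)$ steps.

We show that, for the same posterior, the work of $\tO(1)$ such steps is enough. Table~\ref{tab:compare} gives the comparison. The saving has two sources: draws at a fixed precision become much cheaper, and far fewer of them are needed.

\paragraph{Contributions.}
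\begin{itemize}
\item \emph{Sampling at a fixed precision} (Proposition~\ref{prop:inner}). A draw costs as much as $\tO(1+1/(\lambda^2n_2))$ SVDs. The best general bounds we know for Lipschitz potentials give $\tO(1+n_1/\lambda^2)$, so the term containing $\lambda$ falls by a factor $n_1n_2$. The main new estimates are Lemmas~\ref{lem:tail} and~\ref{lem:contract}.
\item \emph{Unimodality of the precision posterior} (Lemma~\ref{lem:unimodal}). Above an explicit threshold $\lambda_\star\asymp n_2^{-1/2}$, the log-precision has a unimodal posterior of width $\tO(N^{-1/2})$, for every mask and all standardized data.
\item \emph{High-accuracy guarantees for the full posterior} (Theorems~\ref{thm:TV} and~\ref{thm:W1}). We follow an unbiased form of thermodynamic integration with a rejection step, which replaces $\eta^{-2}$ by a power of $\log(1/\eta)$. The resulting bound improves on that of \cite{Tolbert} for every scaling of $\lambda$ (Corollary~\ref{cor:main}).
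\end{itemize}

\begin{table}[h]
\centering\small
\caption{Cost of one draw in SVDs, up to logarithms, for $n_1=n_2=n$ and $N\asymp n^2$. The middle row multiplies the general-purpose rates of Section~\ref{sec:background}; it is a benchmark, not a theorem stated in those papers.}
\label{tab:compare}
\begin{tabular}{lccc}
\toprule
& $\lambda\asymp1$ & $\lambda\asymp n^{-1/2}$, $\lambda\ge\lambda_\star$ & $\lambda\asymp n^{-1/2}$, $\lambda<\lambda_\star$\\
\midrule
Tolbert \cite{Tolbert} & $n^7/\eta^2$ & $n^8/\eta^2$ & $n^8/\eta^2$\\
General-purpose methods & $n^3/\eta^2$ & $n^4/\eta^2$ & $n^4/\eta^2$\\
Theorem~\ref{thm:TV} & $1$ & $1$ & $n^2$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Notation.} Matrices $L,Y$ are $n_1\times n_2$ with $n_1\le n_2$. The mask $\Omega\in\{0,1\}^{n_1\times n_2}$ has $N\ge1$ ones, and we set the unobserved entries of $Y$ to zero. We write $\circ$ for the entrywise product, $\|\cdot\|$ for the Frobenius or Euclidean norm, $\|\cdot\|_*$ for the nuclear norm, and $R(L):=\|(L-Y)\circ\Omega\|^2$. We count exact real operations, including elementary functions and scalar uniform, Gaussian, gamma and Poisson draws. One \emph{SVD unit} is $n_1^2n_2$ operations, and an SVD is charged $O(1)$ units. Our bounds cover all of the work done.

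\section{Background and related work}\label{sec:background}

The model, and the plan of reaching the precision through the conditional posteriors of the matrix, are from \cite{Tolbert}. We know of no later guarantee for this posterior. Segert and Wycoff~\cite{SW} study the nuclear-norm distribution, construct Gibbs samplers for it, and prove a unimodality result for a different prior, which scales with the noise.

General theory can speed up both halves of Tolbert's method. Implementations of the proximal sampler \cite{LST} for Lipschitz potentials \cite{FYC,CCDR1,LC} need a number of oracle calls proportional, up to logarithms, to the squared Lipschitz constant, which here is $n_1/\lambda^2$. Partition-ratio estimators \cite{HK,Guo} need about $\eta^{-2}$ draws per unit of log-ratio, and the log-ratio here is of order $N$. The subpolynomial query bound of \cite{OpenAI} requires a bounded Hessian and leaves the computation between queries unrestricted, so it gives no running time for our problem.

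Several of our tools are borrowed. The smoothing of the nuclear norm is the one used in reweighted least squares \cite{MF}, and we discretize it by the trapezoid rule \cite{TW}. Our auxiliary variables are a gamma scale mixture \cite{AM} and a Gaussian decoupling variable \cite{Marnissi}; see \cite{LZ} for mixing bounds for related augmentations of the Bayesian lasso. The proof of Lemma~\ref{lem:contract} adapts the transport argument of Ascolani, Lavenant and Zanella~\cite{ALZ}, whose uniform smoothness assumption would be too costly here. Lemma~\ref{lem:tail} is an overcrowding estimate of the kind known for matrices with independent entries \cite{Szarek,Nguyen}, and its use of Gaussian test vectors follows \cite{SST}. Removing smoothing bias by one final rejection test appears in Sun~\cite{Sun}.

For the precision, we combine thermodynamic integration \cite{GM} with the Poisson product estimator \cite{Beskos}, used for rejection as in the stochastic-query sampler of Chen, Chewi, Daskalakis and Rakhlin~\cite{CCDR2}. Lemma~\ref{lem:var} follows an argument of Cordero-Erausquin, Fradelizi and Maurey~\cite{CFM}.

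\section{The prior}\label{sec:prior}

As in \cite{Tolbert}, the prior on the matrix is
\[\mu(L)\propto\exp\left(-\frac1\lambda\|L\|_*-\frac1B\|L\|^2\right).\]
The precision $\tau$ is independent of $L$, with density proportional to $1/\tau$ on $[\tau_{\min},\tau_{\max}]$. Each observation is an entry of $L$ plus independent $\mathcal N(0,1/\tau)$ noise. Given $\tau$, the posterior of the matrix is therefore $\mu_\tau\propto e^{-\tau R/2}\mu$. Define
\[R_1:=\|Y\|^2+\frac{NB}2,\qquad \cK(\tau):=1+\frac{B\tau}2+\frac{B}{2\lambda^2n_2}.\]

\begin{proposition}\label{prop:inner}
Let $\tau\ge0$, $\varepsilon\in(0,1)$ and $P:=2+n_1n_2+\cK(\tau)+\tau R_1$. For every $Y$ and $\Omega$, the output of Algorithm~\ref{alg:inner} is within total variation distance $\varepsilon$ of $\mu_\tau$. It is computed in $O(\cK(\tau)\log^9(P/\varepsilon))$ SVD units.
\end{proposition}

The proof is in Appendix~\ref{app:A}. Multiplying $L,Y,\lambda$ by $\sqrt{2/B}$ and $\tau$ by $B/2$ changes neither $\cK(\tau)$ nor $P$, so in the rest of this section we take $B=2$. Put
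\[\theta:=1/\lambda,\qquad \beta:=1+\tau,\qquad q(L):=\tfrac12\|L\|^2+\tfrac\tau2R(L).\]
The measure $\mu^0_\tau\propto e^{-q}$ has independent Gaussian entries. With absolute constants $C_0,C_1,C_2$ fixed in the proof, the parameters of the sampler are
\begin{gather*}
\delta:=(\varepsilon/P)^{C_0},\qquad \Lambda:=\log(1/\delta),\qquad b_0:=\cK(\tau)\log^2(en_1),\\
a_0:=(4C_1^2n_1b_0\Lambda)^{-1/2},\qquad K:=\lceil C_2n_1b_0\Lambda^2\rceil.
\end{gather*}

\subsection{Discretizing the nuclear norm}

For a smoothing level $a\ge a_0$, let $\bar U_a(L):=\theta\tr(LL^\top+a^2I)^{1/2}$. This is $\theta$ times the nuclear norm of $[L,\ aI]$, so it is convex. We approximate $\theta\sqrt z$ by
\[f(z):=\sum_{|j|\le4\Lambda^2}w_j\log(1+z/t_j^2),\qquad t_j:=e^{j/\Lambda},\qquad w_j:=\frac{(1-\delta^4)\theta t_j}{\pi\Lambda},\]
and define
\[U_a(L):=\tr f(LL^\top+a^2I),\qquad \pi_a\propto e^{-q-U_a},\qquad \bar\pi_a\propto e^{-q-\bar U_a}.\]
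Since $U_a$ is a positive combination of log-determinants, it has a simple form along rank-one directions. For a unit vector $u$, write $L=L_-+ux^\top$ with $x=L^\top u$. Then $L^\top L=L_-^\top L_-+xx^\top$, and the matrix determinant lemma gives
\begin{equation}\label{eq:fiber}
U_a(L)=U_a(L_-)+\sum_jw_j\log(1+x^\top\Sigma_jx),\qquad \Sigma_j:=(r_jI+L_-^\top L_-)^{-1},\quad r_j:=t_j^2+a^2.
\end{equation}

\subsection{Rank-one Gibbs sampling}

By \eqref{eq:fiber}, one gamma variable for each $j$ makes $x$ conditionally Gaussian. Algorithm~\ref{alg:step} draws these variables and then updates $x$, in $\tO(n_1n_2)$ operations. Algorithm~\ref{alg:inner} runs this update while repeatedly halving $a$, and removes the remaining smoothing by rejection.

\begin{algorithm}[h]
\caption{Rank-one update, $\mathrm{Step}(L,a)$}\label{alg:step}
\begin{algorithmic}[1]
\State draw $u$ uniformly from $\{\pm n_1^{-1/2}\}^{n_1}$; set $x\gets L^\top u$ and $L_-\gets L-ux^\top$
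\State draw independent $\gamma_j\sim\mathrm{Gamma}(\text{shape }w_j,\ \text{rate }1+x^\top\Sigma_jx)$
\State $A\gets I+\frac{\tau}{n_1}\mathrm{diag}(\Omega^\top\one)+2\sum_j\gamma_j\Sigma_j$ \Comment{only applied to vectors}
\State $b\gets2\beta+2\sum_j\gamma_j/r_j$ and $g\gets\nabla q(L)^\top u+2\sum_j\gamma_j\Sigma_jx$
\State $x'\gets x-g/b+\sqrt{2/b}\,(I-A/(2b))^{1/2}\xi$, where $\xi\sim\mathcal N(0,I)$
\Statex \Comment{evaluate the root by its Taylor polynomial of degree $\lceil2\Lambda\rceil$}
\State \Return $L_-+ux'^\top$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[h]
\caption{Conditional sampler for $\mu_\tau$}\label{alg:inner}
\begin{algorithmic}[1]
\State $i_*\gets\min\{i:2^ia_0\ge1/\delta\}$
\For{$\lceil3\Lambda\rceil$ independent trials}
\State draw $L\sim\mu_\tau^0$
\For{$i=i_*-1,\dots,0$}
\State repeat $L\gets\mathrm{Step}(L,2^ia_0)$ a total of $K$ times
\EndFor
\State with probability $\min\{1,\exp(\bar U_{a_0}(L)-\theta\|L\|_*-1)\}$, \Return $L$
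\EndFor
\State \Return $0$
\end{algorithmic}
\end{algorithm}

\section{The posterior}\label{sec:posterior}

We return to general $B$. The posterior $\nu$ of $s=\log\tau$ has density proportional to $e^{\psi(s)}$ on $\cS:=[\log\tau_{\min},\log\tau_{\max}]$, where
\[\psi(s):=\frac{Ns}2+\log\E_\mu\exp(-e^sR/2).\]
A \emph{score draw} at $s$ is the number $N/2-e^sR(L)/2$ for a fresh $L\sim\mu_{e^s}$. Its mean is $\psi'(s)$. Algorithm~\ref{alg:ti} integrates score draws over an interval $\mathcal I\subseteq\cS$ and returns an unbiased estimate of $\psi$, up to an additive constant. Algorithm~\ref{alg:outer} uses one such estimate as a proposal and further independent ones to correct it. All draws from $\mu_\tau$ are made by Algorithm~\ref{alg:inner}. Table~\ref{tab:glossary} lists the quantities involved, with absolute constants $C_3,C_4$.

\begin{algorithm}[h]
\caption{Unbiased thermodynamic integration on $\mathcal I=[s_0,s_0+|\mathcal I|]$}\label{alg:ti}
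\begin{algorithmic}[1]
\State split $\mathcal I$ into $Q$ equal cells and draw $s_i$ uniformly from the $i$th cell, independently
\State take independent score draws $G_0,\dots,G_Q$ at $s_0,\dots,s_Q$
\State \Return $\widehat\psi(s):=G_0\cdot(s-s_0)+\frac{|\mathcal I|}Q\sum_{i=1}^Q(G_i-G_0)\one\{s_i\le s\}$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[h]
\caption{Posterior sampler on $\mathcal I$}\label{alg:outer}
\begin{algorithmic}[1]
\State obtain $\widehat\psi_0$ from Algorithm~\ref{alg:ti}
\For{$\lceil3\Lambda_\star\rceil$ trials}
\State draw $s\in\mathcal I$ with density proportional to $e^{\widehat\psi_0(s)}$ \Comment{piecewise exponential}
\State draw $k\sim\mathrm{Poisson}(1)$; if $k>\Lambda_\star$, \Return $(\tau_{\min},0)$
\State obtain fresh $\widehat\psi_1,\dots,\widehat\psi_k$ from Algorithm~\ref{alg:ti}
\State $X_i\gets\frac12+\widehat\psi_i(s)-\widehat\psi_0(s)$, clipped to $[0,1]$, for $i=1,\dots,k$
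\State with probability $\prod_{i=1}^kX_i$, draw $L\sim\mu_{e^s}$ and \Return $(e^s,L)$
\EndFor
\State \Return $(\tau_{\min},0)$
\end{algorithmic}
\end{algorithm}

\begin{table}[h]
\centering\small
\caption{Auxiliary quantities}\label{tab:glossary}
\begin{tabular}{lll}
\toprule
Symbol & Role & Value\\
\midrule
$\cK$ & Cost of a conditional draw & $\cK(\tau_{\max})$\\
$\cV$ & Variance scale of a score draw & $1+\tau_{\max}R_1$\\
$\lambda_\star$ & Unimodality threshold & $(B\tau_{\max})^2\sqrt{3R_1/(2Nn_2)}$\\
$\Lambda_\star$ & Logarithmic confidence level & $C_3\log((2+N+\cV+|\cS|)/\eta)$\\
$Q$ & Number of cells & $\lceil C_4(1+\cV|\mathcal I|^2)\Lambda_\star^2\rceil$\\
\bottomrule
\end{tabular}
\end{table}

Below, $\tO$ hides powers of the logarithms of $n_2$, $\cK$, $\cV$, $\tau_{\max}/\tau_{\min}$ and $1/\eta$.

\begin{theorem}\label{thm:TV}
Let $\eta\in(0,1)$ and let $\Omega$ be any mask. Run Algorithm~\ref{alg:outer} with $\mathcal I$ chosen as in Appendix~\ref{app:C}. The costs below include that choice.
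\begin{enumerate}
\item[(a)] For all data and all prior parameters, the output is within total variation distance $\eta$ of the joint posterior of $(\tau,L)$, at a cost of $\tO(\cK\cV)$ SVD units.
\item[(b)] If $B,\tau_{\min},\tau_{\max}=\Theta(1)$, $\|Y\|^2=O(N)$ and $\lambda\ge\lambda_\star$, the same accuracy costs $\tO(1)$ SVD units. In this setting $\lambda_\star=\Theta(n_2^{-1/2})$.
\item[(c)] If $B,\tau_{\min},\tau_{\max}=\Theta(1)$ and $(\tau,L,Y)$ is drawn from the model, then for every $\lambda$ a cost of $\tO(\cK)$ SVD units makes the distance at most $\eta$ on average over $Y$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:W1}
If outputs of very large norm are replaced by zero, all three parts of Theorem~\ref{thm:TV} hold for the Frobenius $W_1$ distance to the posterior of $L$. Here $\tO$ also hides powers of $\log(2+B)$.
\end{theorem}

\begin{corollary}\label{cor:main}
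Suppose, as in \cite[Corollaries 1 and 2]{Tolbert}, that $B,\tau_{\min},\tau_{\max}=\Theta(1)$, $\|Y\|^2=\Theta(N)$ and $\lambda=\Theta(n_1^\alpha)$ for a fixed $\alpha\in\R$. The number of SVD units needed for accuracy $\eta$ in either distance is
\[\tO(1)\quad\text{if }\alpha>-\tfrac12,\qquad\qquad \tO\big(N\max\{n_1^{-2\alpha}/n_2,\,1\}\big)\quad\text{if }\alpha\le-\tfrac12.\]
\end{corollary}

The corresponding bound in \cite{Tolbert} is $\tO(N^2n_1n_2\max\{n_1^{1-2\alpha},1\}/\eta^2)$. That method can reuse its grid, after which the bound for each further draw is $\tO(n_1n_2\max\{n_1^{1-2\alpha},1\})$. Up to logarithms, a complete run of our sampler costs no more than this. Many draws can therefore be obtained simply by independent runs.

\section{Limitations}

For worst-case data with $\lambda<\lambda_\star$, our bound keeps a factor $N$, and we do not know whether it is necessary. The dependence on $B$, $\tau_{\max}$ and $1/(\lambda^2n_2)$ remains polynomial. Our comparisons price an SVD at its classical cost, without fast matrix multiplication. We have not optimized the logarithmic factors, analyzed rounding error, or run experiments.

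\appendix

\section{Entropy mixing bounds for the rank-one sampler}\label{app:A}

\subsection{Setup}

In this appendix $m=n_1$, $n=n_2$ and $B=2$, so that $\cK(\tau)=\beta+\theta^2/n$ and $\theta\le P$. The letters $C,c$ denote positive absolute constants that do not depend on $C_0$. We fix $C_0$ last, so large that $\delta\le1/12$, $\log(em)\le\Lambda$, and each fixed power of $CP\Lambda$ arising below is at most $1/\delta$. In particular, $\theta$ and $a_0^{-2}$ are at most $1/\delta$. We will use the elementary fact that
\begin{equation}\label{eq:reweight}
\rho'\propto w\rho,\quad 0\le w\le1\quad\Longrightarrow\quad \TV(\rho,\rho')\le\E_\rho[1-w],
\end{equation}
which holds because $\rho$ and $\rho'$ both dominate $w\rho$.

\begin{lemma}\label{lem:quad}
For all $z\ge a_0^2$, we have $0\le\theta/(2\sqrt z)-f'(z)\le\delta$.
\end{lemma}
\begin{proof}
Summing over all integers,
\[\frac1{\pi\Lambda}\sum_{j\in\mathbb Z}\frac{t_j}{z+t_j^2}=\frac1{2\sqrt z}\cdot\frac1{\pi\Lambda}\sum_{j\in\mathbb Z}\sech\left(\frac j\Lambda-\frac{\log z}2\right).\]
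The Fourier transform of $\sech$ is $\pi\sech(\pi\omega/2)$. By Poisson summation, the second factor differs from $1$ by at most $2\sum_{k\ge1}\sech(\pi^2k\Lambda)\le\delta^4$. Hence $\sum_{j\in\mathbb Z}w_j/(z+t_j^2)$ lies between $(1-2\delta^4)\theta/(2\sqrt z)$ and $\theta/(2\sqrt z)$. The terms with $|j|>4\Lambda^2$ are positive and sum to at most $\theta(1+1/z)\delta^4$. The total deficit is thus at most $3\delta^2\le\delta$.
\end{proof}

Define
\[W:=2f'(LL^\top+a^2I)=2\sum_jw_j(r_jI+LL^\top)^{-1},\qquad h_a(L):=\frac\theta m\tr(LL^\top+a^2I)^{-1/2}.\]
Then $\nabla U_a=WL$. For $a\ge a_0$ and $J_a:=\bar U_a-U_a$, Lemma~\ref{lem:quad} gives
\begin{equation}\label{eq:approx}
\frac{\tr W}m\le h_a\le\frac\theta a,\qquad 0\le J_a(L)-J_a(0)\le\delta\|L\|^2,\qquad \|\nabla J_a(L)\|\le2\delta\|L\|.
\end{equation}

\begin{lemma}\label{lem:mom}
Under each of $\pi_a$, $\mu_\tau^0$ and $\mu_\tau$, we have $\E\|L\|^2\le mn+\tau\|Y\|^2/4\le P$ and $\E\|L\|^4\le P^2$.
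\end{lemma}
\begin{proof}
Each potential is $V=q+U$ with $U$ Lipschitz and $\langle L,\nabla U\rangle\ge0$ almost everywhere. Hence $\langle L,\nabla V\rangle\ge\|L\|^2-\tau\|Y\|^2/4$. The claims follow from the integration-by-parts identities $\E\langle L,\nabla V\rangle=mn$ and $\E[\|L\|^2\langle L,\nabla V\rangle]=(mn+2)\E\|L\|^2$.
\end{proof}

\subsection{The target-side ingredients}

The function $h_a$ will take the place of a smoothness constant. Put $v_a:=mb_0a^2$. The next two lemmas show that $h_a\gg b_0$ has probability exponentially small in $v_a$, while $\pi_{2a}/\pi_a$ is at most exponentially large in $v_a$. Because the two exponents match, we can halve $a$ at each stage.

\begin{lemma}\label{lem:tail}
There is an absolute constant $C_1\ge1$ such that, for all $a\ge a_0$ and $x\ge1$, under either $\pi_a$ or $\bar\pi_a$,
\[\mathbb P\left(h_a>C_1b_0\big(1+\sqrt{x/v_a}\big)\right)\le e^{-x}.\]
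\end{lemma}
\begin{proof}
We treat $\pi_a$. The argument uses only that $f$ is increasing and concave with $f'(z)\le\theta/(2\sqrt z)$ for $z\ge a^2$, so it also covers $\bar\pi_a$. Almost surely $L$ has rank $m$. Let $\sigma_1\le\dots\le\sigma_m$ be its singular values.

\textbf{Step 1 (dilating a Schur complement).} Fix $\Gamma\in\R^{m\times k}$ of rank $k$, and define
\[d:=k(n-m+k),\qquad \Xi:=\tr\Big[\Gamma^\top(\beta I+W)\Gamma\,\big(\Gamma^\top(LL^\top)^{-1}\Gamma\big)^{-1}\Big].\]
We claim that
\begin{equation}\label{eq:smallball}
\mathbb P(\Xi\le d/4)\le e^{-0.3d}.
\end{equation}
Since $\Xi$ depends on $\Gamma$ only through its range, we may assume that $\Gamma$ has orthonormal columns. Let $\Pi$ be the orthogonal projector onto the kernel of $(I-\Gamma\Gamma^\top)L$, which has dimension $n-m+k$. Set $S:=\Gamma^\top L\Pi$ and $L_1:=L(I-\Pi)$. Then
\[L=L_1+\Gamma S,\qquad LL^\top=L_1L_1^\top+\Gamma SS^\top\Gamma^\top,\qquad SS^\top=\big(\Gamma^\top(LL^\top)^{-1}\Gamma\big)^{-1},\]
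where the last identity is the Schur complement formula. Thus $\Xi=\beta\|S\|^2+\tr(\Gamma^\top W\Gamma SS^\top)$.

Condition first on $(I-\Gamma\Gamma^\top)L$ and then on $L_1$. The remaining variable $S$ ranges over a $d$-dimensional linear space, with density
\[p(S)\propto\exp\big(-U(S)-\tfrac12\langle S,\mathcal HS\rangle+\langle y,S\rangle\big),\qquad U(S):=U_a(L_1+\Gamma S),\]
for some $y$ and some $0\preceq\mathcal H\preceq\beta I$. Both $U$ and $\Xi$ are even in $S$. In computing expectations of functions of $\Xi$, we may therefore replace $p$ by its even part $\tilde p$, in which $e^{\langle y,S\rangle}$ becomes $\cosh\langle y,S\rangle$.

Doubling $S$ does not decrease the hyperbolic cosine, and it raises the quadratic term by at most $\frac32\beta\|S\|^2$. The map $X\mapsto\tr f(X+a^2I)$ is concave, so also $U(2S)-U(S)\le\frac32\tr(\Gamma^\top W\Gamma SS^\top)$. Hence $\tilde p(2S)\ge e^{-3\Xi/2}\tilde p(S)$. Integrating over $S$ gives $\E e^{-3\Xi/2}\le2^{-d}$. Markov's inequality now gives \eqref{eq:smallball}, since $\log2-3/8>0.3$.

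\textbf{Step 2 (one singular value).} Fix $\ell\le m$, let $k=\lceil\ell/16\rceil$, and draw $\Gamma$ with independent standard Gaussian entries, independently of $L$. Let $\Pi_\ell$ project onto the left singular vectors belonging to $\sigma_1,\dots,\sigma_\ell$, so that $(LL^\top)^{-1}\succeq\sigma_\ell^{-2}\Pi_\ell$. Given $L$, each of the events
\[\tr\Gamma^\top(\beta I+W)\Gamma\le4km(\beta+h_a),\qquad\qquad \Gamma^\top\Pi_\ell\Gamma\succeq\frac k{12}I\]
has probability at least $3/4$. For the first, use Markov's inequality and \eqref{eq:approx}. For the second, if $k=1$, use $\mathbb P(\chi_1^2<1/12)<1/4$. If $k\ge2$, then $\ell\ge8k$. The least singular value of an $\ell\times k$ Gaussian matrix is below $\sqrt\ell-\sqrt k-t$ with probability at most $e^{-t^2/2}$ \cite[Theorem II.13]{DS}, and we take $t=\frac32\sqrt k$.

When both events occur, $\Xi\le48m(\beta+h_a)\sigma_\ell^2$. By Fubini's theorem and \eqref{eq:smallball}, the event $48m(\beta+h_a)\sigma_\ell^2\le d/4$ has probability at most $2e^{-0.3d}$. Moreover, $(n-m)(m-k)\ge0$ gives $d\ge k^2n/m\ge\ell^2n/(256m)$. Therefore
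\begin{equation}\label{eq:crowd}
\mathbb P\left((\beta+h_a)\sigma_\ell^2\le\frac{c\,\ell^2n}{m^2}\right)\le2e^{-c\ell^2n/m}.
\end{equation}

\textbf{Step 3 (summing the reciprocals).} Let $\ell_0:=C\sqrt{xm/n}$. For large $C$, the bounds \eqref{eq:crowd} over all integers $\ell>\ell_0$ sum to at most $2e^{-cC^2x/2}\sum_{\ell\ge1}e^{-c\ell^2/2}\le e^{-x}$. Outside these events, bound $(\sigma_\ell^2+a^2)^{-1/2}$ by $1/a$ for $\ell\le\ell_0$ and by $1/\sigma_\ell$ otherwise. Using $\theta^2\log^2(em)/n\le b_0$, we obtain
\[h_a\le\frac{\theta\ell_0}{ma}+\frac{\theta\log(em)}{\sqrt{cn}}\sqrt{\beta+h_a}\le Cb_0\sqrt{x/v_a}+\frac{b_0}{2c}+\frac{\beta+h_a}2.\]
Since $\beta\le b_0$, rearranging proves the lemma.
\end{proof}

\begin{lemma}\label{lem:warm}
For $a\ge a_0$, we have $\pi_{2a}\le M_a\pi_a$ pointwise, where $\log M_a=C(1+v_a)$.
\end{lemma}
\begin{proof}
By concavity of $f$ and \eqref{eq:approx}, $0\le U_{2a}-U_a\le\frac32ma^2h_a$. Jensen's inequality gives
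\[\frac{\pi_{2a}}{\pi_a}=\frac{e^{U_a-U_{2a}}}{\E_{\pi_a}e^{U_a-U_{2a}}}\le\exp\big(\tfrac32ma^2\,\E_{\pi_a}h_a\big).\]
Integrating the tail in Lemma~\ref{lem:tail} gives $\E_{\pi_a}h_a\le Cb_0(1+v_a^{-1/2})$. The exponent is thus at most $C(v_a+\sqrt{v_a})$.
\end{proof}

\subsection{The algorithm-side ingredients}

Fix $a\ge a_0$ and write $V:=q+U_a$. Let $\cG$ be the kernel of Algorithm~\ref{alg:step} with an exact matrix square root, and let $\cG_u$ be that kernel for a given $u$.

\begin{lemma}\label{lem:aug}
For each $u$ there is a joint density $\widehat\pi(L,\omega)=\pi_a(L)p(\omega\mid L)$ such that $\cG_u$ amounts to drawing $\omega$ given $L$ and then redrawing $x$ given $(L_-,\omega)$. In particular, $\cG$ preserves $\pi_a$. For every $L$ and every $y\in\R^n$,
\begin{equation}\label{eq:energy}
\E_{\omega\sim p(\cdot\mid L)}\log\frac{\widehat\pi(L,\omega)}{\widehat\pi(L+uy^\top,\omega)}=\langle\nabla V(L),uy^\top\rangle+\frac{2\beta+u^\top Wu}2\|y\|^2.
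\end{equation}
\end{lemma}
\begin{proof}
Since $\Sigma_j\preceq I/r_j$, we have $0\prec A\preceq(b-\beta)I$. Let $\omega=(\gamma,z)$, with $\gamma$ as in Algorithm~\ref{alg:step} and $z\sim\mathcal N(x,(bI-A)^{-1})$. Both $A$ and $b$ depend only on $(L_-,\gamma)$. The normalizing factors of the gamma densities cancel the logarithms in \eqref{eq:fiber}. Up to terms that do not involve $x$, therefore,
\[-\log\widehat\pi=q(L_-+ux^\top)+\sum_j\gamma_jx^\top\Sigma_jx+\tfrac12(x-z)^\top(bI-A)(x-z).\]
As $u_i^2=1/m$, the first two terms together have Hessian $A$ in $x$. The whole expression is thus quadratic, with Hessian $bI$ and gradient $g+(bI-A)(x-z)$. The redrawn vector has law
\[\mathcal N\big(x-b^{-1}[g+(bI-A)(x-z)],\ b^{-1}I\big).\]
Integrating out $z$ gives a Gaussian with mean $x-g/b$ and covariance $\frac2b(I-A/(2b))$, as in the algorithm.

By \eqref{eq:fiber}, the gradient above has mean $\nabla V(L)^\top u$ given $L$. The Woodbury and Sherman--Morrison identities give
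\[u^\top(r_jI+LL^\top)^{-1}u=\frac{1-x^\top(r_jI+L^\top L)^{-1}x}{r_j}=\frac1{r_j(1+x^\top\Sigma_jx)},\]
so $\E[b\mid L]=2\beta+u^\top Wu$. Taking expectations in the exact second-order expansion of $-\log\widehat\pi$ proves \eqref{eq:energy}.
\end{proof}

We need two facts about transport between densities $\rho,\pi$ with finite second moments. First, there is a gradient $T$ of a convex function that pushes $\rho$ to $\pi$. At $\rho$-almost every point, its Alexandrov derivative $DT$ is positive definite and $\rho=(\pi\circ T)\det DT$ \cite[Theorem 4.4]{McCann}. Second, suppose that a map $F$ is injective and approximately differentiable, with $\det DF>0$, on a set of full $\rho$-measure. Then the image of $\rho$ has density $\rho(L)/\det DF(L)$ at $F(L)$ \cite[Lemma 5.5.3]{AGS}.

\begin{lemma}\label{lem:contract}
Let $H\ge\beta$ and $M\ge1$ satisfy $M\,\pi_a(h_a>H)^{1/2}\le\delta$, and put $\phi:=1/(10H)$. For every probability density $\rho\le M\pi_a$,
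\[\KL(\rho\cG\,\|\,\pi_a)\le\Big(1-\frac\phi m\Big)\KL(\rho\,\|\,\pi_a)+\frac\phi m\,\delta P\Big(2+\frac{4\theta}a\Big).\]
\end{lemma}
\begin{proof}
Let $L\sim\rho$, let $T$ be the map above from $\rho$ to $\pi_a$, and write $\Delta:=T(L)-L$.

\textbf{Step 1 (comparison with a partial transport).} Define $T_u(L):=L+\phi uu^\top\Delta$. This map leaves $L_-$ unchanged. If $L$ and $L'$ have the same $L_-$, monotonicity of $T$ gives
\[\langle T_u(L)-T_u(L'),L-L'\rangle\ge(1-\phi)\|L-L'\|^2,\]
so $T_u$ is injective. Its derivative is block triangular, and
\[\det DT_u=\det\big((1-\phi)I+\phi D_u\big)\ge(1-\phi)^n,\]
where $D_u$ is the compression of $DT$ to the subspace $\{uy^\top:y\in\R^n\}$.

Draw $\omega\sim p(\cdot\mid L)$. Consider the operation that keeps $(L_-,\omega)$, redraws $x$ from its conditional law under $\widehat\pi$, and returns the resulting matrix. It sends the law of $(T_u(L),\omega)$ to $\rho\cG_u$, and it sends $\widehat\pi$ to $\pi_a$. Data processing and the change of variables give
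\begin{equation}\label{eq:dp}
\KL(\rho\cG_u\|\pi_a)\le\KL(\rho\|\pi_a)-\E\log\det DT_u+\E\log\frac{\widehat\pi(L,\omega)}{\widehat\pi(T_u(L),\omega)}.
\end{equation}
The first and last terms on the right are finite because $\rho\le M\pi_a$, $W$ is bounded and $\nabla V$ grows linearly. The middle term is then finite too, since $\log\det DT_u$ is bounded below.

\textbf{Step 2 (averaging over $u$).} Let $\mathcal P_u$ be the projector $X\mapsto uu^\top X$, whose average is $\mathrm{Id}/m$. Concavity of the logarithm, followed by Jensen's inequality for each eigenvector of $D_u$, gives
\[\log\det DT_u\ge\phi\tr\log D_u\ge\phi\tr(\mathcal P_u\log DT).\]
Consequently,
\[\E_u\log\det DT_u\ge\frac\phi m\log\det DT=\frac\phi m\left(\log\frac{\rho(L)}{\pi_a(L)}+V(T(L))-V(L)\right).\]
For positive semidefinite $X$, expanding in the random signs gives
\[\E_u[(u^\top Wu)(u^\top Xu)]=\frac{\tr W\tr X+2\sum_{i\ne j}W_{ij}X_{ij}}{m^2}\le\frac{3\tr W\tr X}{m^2}.\]
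Apply \eqref{eq:energy} with $y=\phi\Delta^\top u$, take $X=\Delta\Delta^\top$, and average \eqref{eq:dp} over $u$. By convexity of relative entropy,
\begin{equation}\label{eq:avg}
\KL(\rho\cG\|\pi_a)\le\Big(1-\frac\phi m\Big)\KL(\rho\|\pi_a)+\frac\phi m\,\E\Big[\frac\phi2(2\beta+3h_a(L))\|\Delta\|^2-\mathcal B\Big],
\end{equation}
where $\mathcal B:=V(T(L))-V(L)-\langle\nabla V(L),\Delta\rangle$.

\textbf{Step 3 (the remainder).} The function $V+J_a=q+\bar U_a$ is $1$-strongly convex. By \eqref{eq:approx} and $\|L\|\le\|T(L)\|+\|\Delta\|$,
\[\mathcal B\ge\tfrac12\|\Delta\|^2-\delta\|T(L)\|^2-2\delta\|L\|\|\Delta\|\ge\tfrac14\|\Delta\|^2-2\delta\|T(L)\|^2.\]
Let $\mathcal E:=\{h_a(L)>H\}$. Our choice of $\phi$ gives $\frac\phi2(2\beta+3h_a)\le\frac14+\frac\theta a\one_{\mathcal E}$. Since $T(L)\sim\pi_a$, Cauchy--Schwarz and Lemma~\ref{lem:mom} give
\[\E[\|\Delta\|^2\one_{\mathcal E}]\le2\E[\|L\|^2\one_{\mathcal E}]+2\E[\|T(L)\|^2\one_{\mathcal E}]\le2MP\sqrt{\pi_a(\mathcal E)}+2P\sqrt{M\pi_a(\mathcal E)}\le4P\delta.\]
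The expectation in \eqref{eq:avg} is therefore at most $2\delta P+4\delta P\theta/a$.
\end{proof}

\subsection{Assembling the mixing bound}

\begin{proof}[Proof of Proposition~\ref{prop:inner}]
\textbf{Step 1 (one level).} Let $a_0\le a<1/\delta$, so that $v_a\ge v_{a_0}=1/(4C_1^2\Lambda)$. Apply Lemma~\ref{lem:tail} with $x=2\log M_a+2\Lambda$. By Lemma~\ref{lem:warm}, $x/v_a\le C\Lambda^2$. The hypothesis of Lemma~\ref{lem:contract} thus holds with $M=M_a$ and $H=Cb_0\Lambda$.

The bound $\rho\le M_a\pi_a$ holds for $\rho=\pi_{2a}$ and is preserved by $\cG$. The initial divergence is at most $\log M_a\le\delta^{-3}$. Choose $C_2$ so that $K\phi/m\ge4\Lambda$. Iterating Lemma~\ref{lem:contract} gives
\[\KL(\pi_{2a}\cG^K\,\|\,\pi_a)\le\delta+\delta P(2+4\theta/a_0).\]
By Pinsker's inequality, the total variation distance is at most $(CP\Lambda)^C\sqrt\delta$.

\textbf{Step 2 (one trial).} At the top level $a=2^{i_*}a_0\ge1/\delta$, we have $0\le U_a(L)-U_a(0)\le\theta\delta\|L\|^2$. By \eqref{eq:reweight} and Lemma~\ref{lem:mom}, $\TV(\mu_\tau^0,\pi_a)\le\theta\delta P$. In the same way, \eqref{eq:approx} gives $\TV(\pi_{a_0},\bar\pi_{a_0})\le\delta P$.

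The spectrum of $A/(2b)$ lies in $[0,1/2]$, where the Taylor polynomial in Algorithm~\ref{alg:step} is within $\delta$ of $\sqrt{1-t}$. The exact and computed Gaussian updates have the same mean and commuting covariances, so their total variation distance is at most $C\sqrt n\,\delta$. There are $i_*=O(\Lambda)$ levels, and Markov kernels do not increase total variation. Adding the errors, the matrix submitted to the final test is within $(CP\Lambda)^C\sqrt\delta$ of $\bar\pi_{a_0}$.

\textbf{Step 3 (the final test).} Suppose that the submitted matrices have law exactly $\bar\pi_{a_0}$. Let $\chi:=\bar U_{a_0}-\theta\|\cdot\|_*$, so that $\mu_\tau\propto e^\chi\bar\pi_{a_0}$. From $0\le\sqrt{\sigma^2+a^2}-\sigma\le a^2/\sqrt{\sigma^2+a^2}$ we get $0\le\chi\le ma_0^2h_{a_0}$. For $y\ge1$, Lemma~\ref{lem:tail} with $x=\Lambda y$ shows that, except with probability $e^{-\Lambda y}$,
\[\chi\le C_1\big(v_{a_0}+\sqrt{\Lambda yv_{a_0}}\big)\le\tfrac14+\tfrac12\sqrt y\le y.\]
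As $\chi\ge0$, we have $\mu_\tau\le e^\chi\bar\pi_{a_0}$, and hence
\[\mu_\tau(\chi>1)\le e^{1-\Lambda}+\int_1^\infty e^{y-\Lambda y}\,\mathrm dy\le2e\delta.\]
An accepted matrix has density proportional to $\min\{1,e^{1-\chi}\}\mu_\tau$, which is within $2e\delta$ of $\mu_\tau$ by \eqref{eq:reweight}. Every trial accepts with probability at least $1/e$, so all trials fail with probability at most $\delta$. Including the error of Step 2 for each trial, the total is at most $(CP\Lambda)^C\sqrt\delta$. This is at most $\varepsilon$ when $C_0$ is large.

\textbf{Step 4 (cost).} At the start of each level, compute the $O(\Lambda^2)$ matrices $(r_jI+LL^\top)^{-1}$, in $O(\Lambda^2m^2n)$ operations. A rank-one change of $L$ changes $LL^\top$ by a matrix of rank at most two, whose factors are found in $O(mn)$ operations. The Woodbury identity then updates each inverse in $O(m^2)$ operations. We do this when passing to $L_-$ and again when adding $ux'^\top$. Since
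\[\Sigma_j=r_j^{-1}\big(I-L_-^\top(r_jI+L_-L_-^\top)^{-1}L_-\big),\]
applying all the $\Sigma_j$, and hence $A$, to a vector takes $O(\Lambda^2mn)$ operations. One step needs $O(\Lambda)$ such products. There are $K=O(\cK(\tau)m\Lambda^4)$ steps per level, $O(\Lambda)$ levels and one SVD per trial, and $O(\Lambda)$ trials. The total is $O(\cK(\tau)\Lambda^9m^2n)$ operations.
\end{proof}

\section{Moment bounds and the posterior of the precision}\label{app:B}

Here $B$ is general and all draws from $\mu_\tau$ are exact. We use standard properties of a $(1/v)$-strongly log-concave law (see \cite{SaW}). It satisfies the Poincar\'e inequality with constant $v$, and its $1$-Lipschitz functions are sub-Gaussian with variance proxy $v$. Its marginals have the same parameter $v$, and the parameters add under convolution. Under $\mu_\tau$, Pr\'ekopa's theorem shows that the vector of observed entries of $L$ has such a law with
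\[v:=(2/B+\tau)^{-1}.\]
With $\tau=e^s$ and moments taken under $\mu_\tau$, differentiation gives
\begin{equation}\label{eq:psi}
\psi'(s)=\frac N2-\frac\tau2\E R,\qquad \psi''(s)=-\frac\tau2\E R+\frac{\tau^2}4\Var R.
\end{equation}
As noted in \cite{Tolbert}, $\E_{\mu_\tau}R\le\E_\mu R\le R_1$. Indeed, the derivative of $\E_{\mu_\tau}R$ in $\tau$ is $-\frac12\Var R$, and $\mu$ is centered with covariance at most $\frac B2I$.

\begin{lemma}\label{lem:score}
On $\cS$, we have $|\psi''|\le\cV$, and a centered score draw has sub-exponential norm at most $C\sqrt\cV$.
\end{lemma}
\begin{proof}
The Poincar\'e inequality gives $\Var R\le4v\E R$, and $\tau v\le1$. Hence $|\psi''|\le\tau\E R/2\le\cV$. The variable $F:=\sqrt{\tau R}$ is sub-Gaussian about its mean with variance proxy $1$, and $\E F\le\sqrt\cV$. The second claim follows by centering the identity $F^2-(\E F)^2=2(\E F)(F-\E F)+(F-\E F)^2$.
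\end{proof}

\subsection{The integration and rejection steps}

Write $\delta_\star:=e^{-\Lambda_\star}$, and let $\mathcal I\subseteq\cS$ be an interval of positive length.

\begin{lemma}\label{lem:ti}
For large $C_4$, the error $\mathrm{err}(s):=\widehat\psi(s)-\psi(s)+\psi(s_0)$ of Algorithm~\ref{alg:ti} satisfies $\E\,\mathrm{err}(s)=0$ and $\E\,\mathrm{err}(s)^2\le1$ for each $s\in\mathcal I$. Moreover, $\mathbb P(\sup_{\mathcal I}|\mathrm{err}|>1/4)\le\delta_\star$.
\end{lemma}
\begin{proof}
Let $h:=|\mathcal I|/Q$, $\xi_i:=G_i-\psi'(s_i)$, $\varphi:=\psi'-\psi'(s_0)$ and $k(s):=\#\{i\ge1:s_i\le s\}$. Then
\[\mathrm{err}(s)=\xi_0\big(s-s_0-hk(s)\big)+h\sum_{i=1}^{k(s)}\xi_i+\Big(h\sum_{i=1}^{k(s)}\varphi(s_i)-\int_{s_0}^s\varphi\Big).\]
Each of the three terms has mean zero. The first is at most $h|\xi_0|$ in absolute value. In the third, each complete cell contributes at most $\cV h^2$ and the cell containing $s$ at most $2\cV|\mathcal I|h$, for a total of at most $3\cV|\mathcal I|^2/Q\le3/C_4$.

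Given the $s_i$, the $\xi_i$ are independent and centered. By Lemma~\ref{lem:score}, the first two terms have second moment at most $C\cV|\mathcal I|^2/Q\le C/C_4$. Finally, let $x:=\Lambda_\star+\log(2Q+2)\le C(1+\log C_4)\Lambda_\star$. Apply Bernstein's inequality to $\xi_0$ and to each of the $Q$ partial sums. With probability at least $1-\delta_\star$, the first two terms are bounded for all $s$ by
\[Ch\sqrt\cV\big(\sqrt{Qx}+x\big)\le\frac{C(1+\log C_4)}{\sqrt{C_4}}.\]
Taking $C_4$ large proves both bounds.
\end{proof}

\begin{lemma}\label{lem:outer}
For large $C_3$, the output of Algorithm~\ref{alg:outer} is within total variation distance $\eta/4+\nu(\cS\setminus\mathcal I)$ of the joint posterior. The algorithm makes $O((1+\cV|\mathcal I|^2)\Lambda_\star^4)$ conditional draws.
\end{lemma}
\begin{proof}
Condition on a proposal $\widehat\psi_0$ whose error satisfies $\sup|\mathrm{err}_0|\le1/4$, and at first ignore the caps on $k$ and on the number of trials. Before clipping, $X_i=\frac12+\mathrm{err}_i(s)-\mathrm{err}_0(s)$. Clipping changes this by at most $|\mathrm{err}_i(s)|\one\{|\mathrm{err}_i(s)|>1/4\}$. By Lemma~\ref{lem:ti} and Cauchy--Schwarz, $p(s):=\E[X_i\mid s]$ is within $\sqrt{\delta_\star}$ of $\frac12-\mathrm{err}_0(s)$.

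The acceptance probability at $s$ is $\E[p(s)^k]=e^{p(s)-1}\ge1/e$. The proposal density is proportional to $e^{\psi+\mathrm{err}_0}$, so an accepted point has density within a factor $e^{\pm2\sqrt{\delta_\star}}$ of $\nu(\cdot\mid\mathcal I)$. This conditional law is at distance $\nu(\cS\setminus\mathcal I)$ from $\nu$, and drawing $L$ adds no error.

The proposal is bad with probability at most $\delta_\star$. All trials fail with probability at most $\delta_\star$, and each has $k>\Lambda_\star$ with probability at most $6\delta_\star$. These errors and the clipping error total $O(\Lambda_\star\sqrt{\delta_\star})\le\eta/4$. Algorithm~\ref{alg:ti} is called $O(\Lambda_\star^2)$ times, which gives the count.
\end{proof}

\subsection{Unimodality}

By \eqref{eq:psi}, we need an upper bound on $\Var R$. The next lemma is an equality for isotropic Gaussians. To use it we need a \emph{lower} bound on the posterior variances, which Lemma~\ref{lem:lower} provides.

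\begin{lemma}\label{lem:var}
If $X$ is $(1/v)$-strongly log-concave on $\R^N$ and $y\in\R^N$, then
\[\Var\|X-y\|^2\le4v\,\E\|X-y\|^2-2v\,\E\|X-\E X\|^2.\]
\end{lemma}
\begin{proof}
By convolving with a Gaussian of vanishing variance, we may assume that the potential $V$ is smooth. Let $\mathcal Lg:=\tr\nabla^2g-\langle\nabla V,\nabla g\rangle$. For a random vector, let $\Var$ denote the trace of its covariance. For smooth compactly supported $g$, Bochner's identity and the Poincar\'e inequality for each $\partial_ig$ give
\[\E(\mathcal Lg)^2\ge\E\|\nabla^2g\|^2+\frac1v\E\|\nabla g\|^2\ge\frac2v\Var[\nabla g]+\frac1v\|\E\nabla g\|^2.\]
The functions $\mathcal Lg$ are dense among the mean-zero functions in $L^2$ \cite{CFM}. For $F(x):=\|x-y\|^2$, it follows that
\[\Var F=\sup_g\big\{2\E\langle\nabla F,\nabla g\rangle-\E(\mathcal Lg)^2\big\}\le v\|\E\nabla F\|^2+\frac v2\Var[\nabla F],\]
where we optimized separately over the mean and the centered part of $\nabla g$. Substituting $\nabla F=2(X-y)$ completes the proof.
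\end{proof}

\begin{lemma}\label{lem:lower}
Let $\epsilon:=\lambda^{-1}\sqrt{6R_1/(Nn_2)}$. Under $\mu_\tau$, for every $\tau\ge0$,
\[\E\|(L-\E L)\circ\Omega\|^2\ge(1-\epsilon)Nv.\]
\end{lemma}
\begin{proof}
Write $m=n_1$ and $n=n_2$. Let $O(L):=(LL^\top)^{-1/2}L$, which is the gradient of the nuclear norm almost everywhere. The prior is invariant under right multiplication by orthogonal matrices. Under $\mu$, therefore, $O(L)$ has the same law as $O(Z)$ for a standard Gaussian matrix $Z$.

The factors in $Z=(ZZ^\top)^{1/2}O(Z)$ are independent, and the first has mean $\bar\sigma I$ with $\bar\sigma:=\E\|Z\|_*/m$. Hence $\E[Z\mid O(Z)]=\bar\sigma O(Z)$. Since $\E\tr(ZZ^\top)^2=mn(m+n+1)\le3mn^2$, H\"older's inequality gives $(mn)^3\le(m\bar\sigma)^2\cdot3mn^2$, that is, $\bar\sigma^2\ge n/3$. By the conditional Jensen inequality,
\[\E_\mu\exp\Big(\frac n{12}\|O(L)\circ\Omega\|^2\Big)\le\E\exp\Big(\frac14\|Z\circ\Omega\|^2\Big)=2^{N/2}.\]
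Also, $\KL(\mu_\tau\|\mu)\le-\log\E_\mu e^{-\tau R/2}\le\tau R_1/2$. The Donsker--Varadhan inequality now yields
\[\E_{\mu_\tau}\|O(L)\circ\Omega\|^2\le\frac{6(N+\tau R_1)}n\le\frac{6R_1}{nv},\]
where the last step uses $N\le2R_1/B$.

Let $X:=(L-\E L)\circ\Omega$. This vector field has divergence $N$, and $\E\|X\|^2\le Nv$. Integration by parts under $\mu_\tau$ and Cauchy--Schwarz give
\[N=\frac{\E\|X\|^2}v+\frac1\lambda\E\langle X,O(L)\circ\Omega\rangle\le\frac{\E\|X\|^2}v+\frac1\lambda\sqrt{\frac{6NR_1}n}=\frac{\E\|X\|^2}v+\epsilon N.\qedhere\]
\end{proof}

\begin{lemma}\label{lem:unimodal}
Let $\zeta(s):=e^s/(2/B+e^s)$ and $\Phi:=\psi'/(\zeta(1-\zeta))$. If $\lambda\ge\lambda_\star$, then $\Phi'\le-N/(2B\tau_{\max})$ on $\cS$. In particular, $\nu$ is unimodal.
\end{lemma}
\begin{proof}
Note that $\zeta=\tau v$ and $\zeta'=\zeta(1-\zeta)$. Lemmas~\ref{lem:var} and~\ref{lem:lower} give $\Var R\le4v\E R-2(1-\epsilon)Nv^2$. Inserting this in \eqref{eq:psi} and using $\tau\E R/2=N/2-\psi'$, we find
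\[\zeta(1-\zeta)\Phi'=\psi''-(1-2\zeta)\psi'\le-\frac N2\big((1-\zeta)^2-\epsilon\zeta^2\big).\]
We have $(1-\zeta)/\zeta=2/(B\tau)$, and the assumption $\lambda\ge\lambda_\star$ says that $\epsilon\le2/(B\tau_{\max})^2$. Hence $\epsilon\zeta^2\le(1-\zeta)^2/2$, and $\Phi'\le-N(1-\zeta)/(4\zeta)=-N/(2B\tau)$.
\end{proof}

\section{Proofs of the main results}\label{app:C}

\subsection{Proof of Theorem~\ref{thm:TV}}

In each part, the number of conditional draws has a bound $n_{\rm draws}$ that is known in advance. We run Algorithm~\ref{alg:inner} with $\varepsilon=\eta/(4n_{\rm draws})$. Coupling the draws one at a time shows that this changes the output law by at most $\eta/4$ compared with exact draws. Each draw costs $\tO(\cK)$ units by Proposition~\ref{prop:inner}, and the draws dominate the remaining work. By Lemma~\ref{lem:outer}, it suffices to find, using exact draws, an interval with $\E\,\nu(\cS\setminus\mathcal I)\le\eta/2$. Running Algorithm~\ref{alg:outer} on it costs $\tO(\cK(1+\cV|\mathcal I|^2))$ units.

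\textbf{Part (a).} Take $\mathcal I=\cS$, whose length is $\log(\tau_{\max}/\tau_{\min})$.

\textbf{Part (b).} Constants may now depend on those in the hypotheses. We have $R_1=\Theta(N)$, so $\lambda_\star=\Theta(n_2^{-1/2})$, $\cK=O(1)$ and $\cV=O(N)$. Also, $\zeta(1-\zeta)=\Theta(1)$ on $\cS$.

Start from $[s_-,s_+]=\cS$. While $s_+-s_->N^{-1/2}$, take a score draw at the midpoint. Move $s_-$ to the midpoint if the draw is positive, and otherwise move $s_+$ there. This takes $O(\Lambda_\star)$ draws. Then set
\[\mathcal I:=[s_--2w,\ s_++2w]\cap\cS,\qquad w:=C_5\Lambda_\star/\sqrt N.\]
By Lemma~\ref{lem:score}, with probability $1-O(\Lambda_\star\delta_\star)$ every draw is within $C\sqrt N\Lambda_\star$ of its mean. On this event, either $s_+$ is the right endpoint of $\cS$ or $\Phi(s_+)\le C\sqrt N\Lambda_\star$. In the latter case, for large $C_5$, Lemma~\ref{lem:unimodal} gives $\psi'(s)\le-\sqrt N$ for all $s\in\cS$ with $s\ge s_++w$. Then $\psi(s)\le\psi(s-w)-\Lambda_\star$ for $s\ge s_++2w$, so the mass of $\nu$ to the right of $\mathcal I$ is at most $\delta_\star$. The left side is symmetric. Therefore $\E\,\nu(\cS\setminus\mathcal I)=O(\Lambda_\star\delta_\star)\le\eta/2$, while $\cV|\mathcal I|^2=O(\Lambda_\star^2)$.

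\textbf{Part (c).} Let $t:=C_6\log(e/\eta)$, draw $L'\sim\mu=\mu_0$ independently of the data, and set
\[\mathcal I:=\Big\{s\in\cS:\ \big|\|Y\|^2-\|L'\circ\Omega\|^2-Ne^{-s}\big|\le t\sqrt N\Big\}.\]
If $\|Y\|^2>tN$, replace $\mathcal I$ by the empty set. If $\mathcal I$ has length zero, return $(\tau_{\min},0)$; the error bound of Lemma~\ref{lem:outer} is then trivial. Otherwise $\mathcal I$ is an interval of length $O(t/\sqrt N)$ and $\cV=O(tN)$, so $\cV|\mathcal I|^2=O(t^3)$.

Given the true precision $\tau$, the vector of observations is strongly log-concave with parameter $v=B/2+1/\tau=O(1)$, and
\[\E[\|Y\|^2\mid\tau]=\E\|L'\circ\Omega\|^2+N/\tau=O(N).\]
As in Lemma~\ref{lem:score}, both squared norms deviate from their means by variables of sub-exponential norm $O(\sqrt N)$. For large $C_6$, therefore, $\mathbb P(\log\tau\notin\mathcal I)\le\eta/2$. Since $\nu$ is the conditional law of $\log\tau$ given $(Y,L')$, this probability equals $\E\,\nu(\cS\setminus\mathcal I)$, with the expectation now taken over $Y$ as well. \qed

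\subsection{Proof of Theorem~\ref{thm:W1}}

In parts (a) and (b), Lemma~\ref{lem:mom} and rescaling bound the posterior mean of $\|L\|^2$ by $\mathcal M:=\frac B2(n_1n_2+\cV)$. In part (c), its average over $Y$ is the prior second moment, which is at most $\mathcal M:=Bn_1n_2/2$.

Let $r:=2\mathcal M/\eta$. Run the sampler with total variation accuracy $\min\{1/2,\eta/(4r)\}$, and replace its output by zero if the norm exceeds $r$. The same replacement moves the posterior by at most $\E[\|L\|\one\{\|L\|>r\}]\le\mathcal M/r=\eta/2$ in $W_1$. The two truncated laws lie in a ball of diameter $2r$, so their $W_1$ distance is at most $2r\cdot\eta/(4r)=\eta/2$. In part (c), both estimates hold on average over $Y$. The smaller accuracy parameter changes only logarithmic factors. \qed

\subsection{Proof of Corollary~\ref{cor:main}}

The hypotheses give $\cV=\Theta(N)$ and $\cK=\Theta(\max\{n_1^{-2\alpha}/n_2,1\})$, so part (a) of the theorems covers $\alpha\le-1/2$. Now let $\alpha>-1/2$. If $\lambda\ge\lambda_\star$, part (b) applies. Otherwise $n_1^{2\alpha}n_2=O(1)$. Since $n_2\ge n_1$ and $1+2\alpha>0$, this forces $n_1=O(1)$ and then $n_2=O(1)$. In that case $\cK\cV=O(1)$, and part (a) gives the claim. \qed

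\end{document}
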